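\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{ex}{Example}
\newcommand{\m}{\mathbf{m}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ca}{\mathcal{C}^\alpha}
\newcommand{\Ob}{\overline{\Omega}}
\newcommand{\ws}{\overset{*}{\rightharpoonup}}
\newcommand{\eps}{\varepsilon}

\title{Sharp conditions for the stability and optimal control of extremal solutions of a class of quasi-variational inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Obstacle-type quasi-variational inequalities are considered for the Dirichlet Laplacian on a smooth bounded domain in $\mathbb{R}^N$. The obstacle maps are increasing, subhomogeneous and completely continuous, and the forcing terms lie between two positive constants. It is shown that the minimal and maximal solutions converge for all such maps if and only if the forcing terms converge uniformly. The model control problem of Alphonse, Hinterm\"uller and Rautenberg, with control space $H^s$, is solvable for all such maps if and only if $s>N/2$. The counterexample to existence has $C^{1,1}$ obstacles. For strictly positive $C^2$ obstacles, in contrast, the minimal solution is weakly continuous at every continuous forcing term. If this forcing term and the Laplacians of the obstacles also obey uniform H\"older bounds of order $\alpha\le 2$, both extremal solutions satisfy a one-sided H\"older estimate for perturbations in $L^p$, $p>N/2$. Its exponent $\alpha p/(\alpha p+N)$ is optimal.
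\end{abstract}

\section{Introduction}

In a quasi-variational inequality (QVI) of obstacle type, the unknown $y$ has to stay below an obstacle $\Phi(y)$ that depends on $y$ itself. Such problems arise in impulse control \cite{BL} and in thermoforming \cite{AHR}. They may have many solutions. When $\Phi$ is increasing, each forcing term $f\geq0$ gives a smallest solution $\m(f)$ and a largest solution $\M(f)$, and these are natural states for an optimal control problem.

Alphonse, Hinterm\"uller and Rautenberg \cite[Section 7]{AHR} studied completely continuous maps with $\Phi(\lambda y)\le\lambda\Phi(y)$ for $\lambda>1$. They proved that $\m$ and $\M$ are continuous under uniform convergence of forcing terms $f\geq\nu>0$. They deduced that optimal controls exist when the control cost has sublevel sets that are compact in $L^\infty$. Christof and Wachsmuth \cite{CW} removed the continuity assumption on $\Phi$ and obtained a Lipschitz estimate, again in terms of the $L^\infty$ norm of the perturbation and for $f\geq\nu$. Perturbations in the dual of the energy space are treated in \cite{AHRW}, under a smallness condition on $\Phi$ that forces local uniqueness. For a fixed obstacle, weak convergence in $L^2$ suffices. One may therefore suspect that the uniform norm in \cite{AHR,CW} is only a by-product of the scaling argument used there.

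We determine how far these hypotheses can be relaxed, for the Dirichlet Laplacian on a smooth bounded domain and for forcing terms $0\le f\le F$. For the class of obstacle maps as a whole, they cannot be relaxed. Theorem \ref{thm:char} identifies the sequences $f_n$, with limit $f\neq0$, along which $\m$ converges for every $\Phi$, and likewise for $\M$. In each case the condition is $L^1$ convergence together with a one-sided uniform bound on the ratio of $f_n$ and $f$. It follows that compactness in $L^\infty$ is necessary for the existence theorem to hold for all obstacle maps and objectives (Theorem \ref{thm:compact}). Even the model problem of \cite[Section 3.1]{AHR}, with constant bounds and cost $\|f\|^2_{H^s}$, can have no solution when $s\le N/2$ (Theorem \ref{thm:Hs}). This includes $L^2$ in every dimension and $H^1$ in the plane.

For smooth data an improvement is possible, and we find its extent. Suppose that the obstacles are bounded away from zero and bounded in $C^1$, that $f\geq\nu$, and that the functions $f+\Delta\Phi(y)$ obey a uniform H\"older bound of order $\alpha\in(0,2]$. Theorem \ref{thm:smooth} shows that, for every measurable $0\le h\le F$ and every finite $p\geq1$ with $p>N/2$,
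\[
\m(h)\le\bigl(1+C\|(h-f)^+\|_{p}^{\theta}\bigr)\m(f),\qquad \theta=\frac{\alpha p}{\alpha p+N},
\]
and that the same bound holds for $\M$. If $h-f$ obeyed a H\"older bound of order $\alpha$, this would follow from \cite{CW} by interpolation. Here no regularity of $h$ is needed. Theorem \ref{thm:sharp} shows that the exponent is optimal, and that $2p/(2p+N)$ cannot be exceeded even for $C^\infty$ obstacles. There is no corresponding bound from below: $\m$ is continuous at $f$ but may converge arbitrarily slowly, and $\M$ may jump.

The estimate rests on a separation property of the obstacle problem (Lemma \ref{lem:sep}). The closest results known to us are the free boundary estimates of Blank \cite{Bl}, Blank and LeCrone \cite{BLe}, and Serfaty and Serra \cite{SS}. These require a non-degenerate right-hand side, whereas ours may vanish and change sign, and the free boundary may be singular. The tools in our proof, namely non-degeneracy and comparison with translates, are classical; see \cite{Ca}.

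Section \ref{sec:setting} fixes the setting, and section \ref{sec:maps} constructs the obstacle maps behind the counterexamples. Stable sequences are characterized in section \ref{sec:stab}. Section \ref{sec:smooth} deals with smooth obstacles, and section \ref{sec:control} with the control problem.

\subsection*{Notation}
The set $\Omega\subset\mathbb{R}^N$, $N\geq1$, is a bounded connected open set with $C^\infty$ boundary. We put $V=H_0^1(\Omega)$, $H=L^2(\Omega)$ and $A=-\Delta$. We write $H^+$ for the non-negative cone of $H$ and $\|\cdot\|_p$ for the norm of $L^p(\Omega)$. Constants $0<\nu<F$ are fixed, and
\[
\F_0:=\{f\in L^\infty(\Omega):0\le f\le F\},\qquad \F_\nu:=\{f\in\F_0: f\geq\nu\}.
\]
Weak-$*$ convergence in $L^\infty(\Omega)$ is denoted by $\ws$. The space $\Ca$ is $C^{0,\alpha}(\Ob)$ for $0<\alpha\le1$ and $C^{1,\alpha-1}(\Ob)$ for $1<\alpha\le2$. For an open ball $D=B_r(x)$ we set $tD:=B_{tr}(x)$. Standard linear elliptic theory \cite{GT} is used freely.

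\section{A class of QVIs and associated control problems}\label{sec:setting}

\subsection{Preliminaries}
For $f\in L^\infty(\Omega)$ and $\psi\in H^+$, let $\mathbf K(\psi):=\{v\in V:v\le\psi\}$, and let $S(f,\psi)$ be the solution of
\[
u\in\mathbf K(\psi):\quad\langle Au-f,v-u\rangle\geq0\quad\forall v\in\mathbf K(\psi).
\]
We call $\psi$ \emph{regular} if $0\le\psi\in C^1(\Ob)$ and $\Delta\psi\in L^\infty(\Omega)$. We use three facts, of which the first two can be found in \cite[Chapters 4 and 5]{Ro}.
\begin{itemize}
\item[(S1)] $S(f,\psi)$ is the largest $v\in V$ with $v\le\psi$ and $Av\le f$. Hence $S$ is increasing in both arguments, and $S(tf,t\psi)=tS(f,\psi)$ for $t>0$.
\item[(S2)] If $\psi$ is regular and $u=S(f,\psi)$, then $\min(f,A\psi)\le Au\le f$. In particular $u\in C^1(\Ob)$. Moreover, $Au=f$ a.e.\ on $\{u<\psi\}$ and $Au=A\psi$ a.e.\ on $\{u=\psi\}$.
\item[(S3)] If $\psi$ is regular, $q\in C^1(\Ob)$ and $f_1\le f_2+Aq$, then $S(f_1,\psi)\le S(f_2,\psi)+2\|q\|_\infty$.
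\end{itemize}
To see (S3), put $z=S(f_1,\psi)-S(f_2,\psi)-q-\|q\|_\infty$. On $\{z>0\}$ we have $S(f_2,\psi)<\psi$, and so $Az\le0$. Since $z\le0$ on $\partial\Omega$, this set is empty.

We also need the classical non-degeneracy argument \cite{Ca}.

\begin{lem}\label{lem:nondeg}
Let $z$ be continuous on $\overline{B_r(x)}$, with $z(x)>0$ and $\Delta z\geq c>0$ in $B_r(x)\cap\{z>0\}$. Then $\max_{\partial B_r(x)}z\geq z(x)+cr^2/(2N)$.
\end{lem}
\begin{proof}
The function $z-c|\cdot-x|^2/(2N)$ is subharmonic in $B_r(x)\cap\{z>0\}$. It is therefore at least $z(x)$ at some boundary point of this set. At that point $z>0$, so the point lies on $\partial B_r(x)$.
\end{proof}

\subsection{Problem formulations}
We use the obstacle maps of \cite{AHR}, with alternative (a) of their Assumption 1.

\begin{definition}
A map $\Phi:H^+\to H^+$ is \emph{admissible} if
\begin{itemize}
\item[(i)] it is increasing, and $\Phi(\lambda y)\le\lambda\Phi(y)$ for $\lambda>1$ and $y\in H^+$;
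\item[(ii)] whenever $0\le v_n\rightharpoonup v$ in $V$, either $\Phi(v_n)\to\Phi(v)$ in $V$, or the $\Phi(v_n)$ have a common positive lower bound and converge to $\Phi(v)$ in $L^\infty(\Omega)$.
\end{itemize}
\end{definition}

For $0\le f\in L^\infty(\Omega)$, the solution set of the QVI is
\[
\Q(f):=\{y\in H^+:y=S(f,\Phi(y))\}.
\]
It has a smallest element $\m(f)$ and a largest element $\M(f)$. Every supersolution $y\geq S(f,\Phi(y))$ satisfies $y\geq\m(f)$, and every subsolution $y\le S(f,\Phi(y))$ satisfies $y\le\M(f)$; see \cite[Theorem 2.4]{CW}. The next lemma collects arguments from \cite{AHR,CW}.

\begin{lem}\label{lem:known}
Let $\Phi$ be admissible.
\begin{itemize}
\item[(i)] If $0\le h\le tf$ with $t\geq1$, then $\m(h)\le t\m(f)$ and $\M(h)\le t\M(f)$.
\item[(ii)] If $f_n\ws f$ in $\F_0$ and $y_n\in\Q(f_n)$, then a subsequence of $\{y_n\}$ converges in $V$ to an element of $\Q(f)$.
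\end{itemize}
\end{lem}
\begin{proof}
By (S1) and subhomogeneity, $t\m(f)$ is a supersolution for $h$, and $\M(h)/t$ is a subsolution for $f$. This gives (i).

In (ii), testing with $0$ bounds $y_n$ in $V$, so we may assume $y_n\rightharpoonup y$. Then $\mathbf K(\Phi(y_n))\to\mathbf K(\Phi(y))$ in the sense of Mosco: in the two cases of the definition, recovery sequences are obtained by translation and by scaling, respectively. Also $f_n\to f$ in $V'$. Under these two convergences the solutions of the variational inequalities converge strongly \cite[Chapter 4]{Ro}. Thus $y_n\to S(f,\Phi(y))$ in $V$.
\end{proof}

Let $U$ be a reflexive Banach space that is continuously embedded in $V'$, and let $U_{\rm ad}\subset U\cap\F_\nu$ be non-empty and weakly closed. The control problem is
\begin{equation}\label{P}\tag{$\mathbb P$}
\text{minimize }\ J_1(\m(f),\M(f))+J_2(f)\quad\text{over } f\in U_{\rm ad}.
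\end{equation}
The model case from \cite[Section 3.1]{AHR}, with $U=H^s(\Omega)$, $y_d\in H$ and $\lambda>0$, is
\begin{equation}\label{Ps}\tag{$\mathbb P_s$}
\begin{split}
&\text{minimize }\ \tfrac12\|\M(f)-\m(f)\|_2^2+\tfrac12\|\m(f)-y_d\|_2^2+\tfrac\lambda2\|f\|_{H^s}^2\\
&\text{over }\ f\in H^s(\Omega)\cap\F_\nu .
\end{split}
\end{equation}
We use the Sobolev--Slobodeckij norm, so that $\|f\|_{H^s}\geq\|f\|_2$ with equality for constants.

\section{Obstacle maps that amplify local perturbations}\label{sec:maps}

A \emph{profile} is a continuous non-decreasing function $\varphi:[0,\infty)\to[1,\infty)$ for which $\varphi(s)/s$ is non-increasing. An example is
\[
\varphi_T(s):=\min\{T,\max\{1,s\}\},\qquad T>1.
\]
Let $\rho:H^+\to[0,\infty)$ be increasing, positively homogeneous and continuous. Let $\psi$ be regular, and either in $V$ or positive on $\Ob$. Since $V\hookrightarrow H$ is compact, the map
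\begin{equation}\label{eq:Phi}
\Phi(y):=\varphi(\rho(y))\,\psi
\end{equation}
is admissible. Each $y\in\Q(h)$ has the form $y=S(h,t\psi)$ with $t=\varphi(\rho(y))\geq1$.

We now choose $\rho$ so that it detects an excess over a multiple of a reference solution, however small the region in which the excess occurs.

\begin{lem}[\textsc{Amplification}]\label{lem:amp}
Let $f\in\F_0$ and $u=S(f,\psi)$, and suppose that $u=\psi>0$ on a ball $D_0\subset\Omega$. Define
\begin{equation}\label{eq:rho}
\ell(y):=\frac{\int_{D_0}y}{\int_{D_0}\psi},\qquad\rho(y):=\frac{\int_\Omega\max\{y,\ell(y)u\}}{\int_\Omega u}.
\end{equation}
Then $\rho(u)=1$, and $\rho(S(f,t\psi))\le t$ for $t\geq1$. If $h\in\F_0$ and $\tau>1$ satisfy
\begin{equation}\label{eq:trigger}
S(h,\tau\psi)=\tau\psi\ \text{ on }D_0\qquad\text{and}\qquad S(h,\tau\psi)\not\le\tau u,
\end{equation}
then there is $\eps>0$ with $\rho(S(h,t\psi))\geq(1+\eps)t$ for all $t\in[1,\tau]$.
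\end{lem}
\begin{proof}
The functional $\rho$ is increasing, positively homogeneous and continuous. The first claims follow from $\ell(u)=1$ and $S(f,t\psi)\le S(tf,t\psi)=tu$. Put $v=S(h/\tau,\psi)$. By \eqref{eq:trigger}, $\ell(v)=1$ and $v\not\le u$, so $\eps:=\rho(v)-1>0$. Finally, $S(h,t\psi)=tS(h/t,\psi)\geq tv$ for $t\le\tau$.
\end{proof}

Condition \eqref{eq:trigger} can be produced by adding small bumps to an obstacle.

\begin{lem}[\textsc{Small bumps}]\label{lem:bump}
Let $\psi_0$ be regular, and either in $V$ or positive on $\Ob$. Let $f\in\F_0$ and $T>1$, and suppose that $S(f,\psi_0)=\psi_0>0$ on an open set $O\subset\Omega$. Let $D_0,D_1,\dots$ be pairwise disjoint balls with closures in $O$. Then there is an admissible map $\Phi=\varphi_T(\rho(\cdot))\psi$, with $\psi-\psi_0\in C^{1,1}(\Ob)$, for which the following hold.
\begin{itemize}
\item[(i)] $\m(f)=\psi_0$ on $D_0$.
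\item[(ii)] Let $h\in\F_0$ satisfy $S(h,T\psi_0)=T\psi_0$ on $O$ and, for some $k\geq1$,
\begin{equation}\label{eq:mass}
\int_{\frac12D_k}(h-Tf)>\int_{D_k}(h-Tf)^-.
\end{equation}
Then $\Q(h)=\{S(h,T\psi)\}$, and this solution equals $T\psi_0$ on $D_0$.
\end{itemize}
\end{lem}
\begin{proof}
Take $0\le\beta\in C_c^\infty(B_1(0))$ with $A\beta>F+\|\Delta\psi_0\|_\infty$ on $B_{1/2}(0)$. Writing $D_k=B_{r_k}(x_k)$, set
\[
\beta_k(x):=r_k^2\,\beta\Bigl(\frac{x-x_k}{r_k}\Bigr),\qquad\psi:=\psi_0+\sum_{k\geq1}\beta_k.
\]
The supports are disjoint and $r_k\to0$. So the series converges in $C^1(\Ob)\cap V$, and its sum lies in $C^{1,1}(\Ob)$. By (S1), $u:=S(f,\psi)$ equals $\psi$ wherever $\psi=\psi_0$ in $O$, and in particular on $D_0$. Define $\rho$ by \eqref{eq:rho}. Then $\Phi(u)=\psi=\Phi(0)$, so $u=\m(f)$. This proves (i).

For (ii), let $y=S(h,T\psi)$. In the same way, $y=T\psi$ wherever $\psi=\psi_0$ in $O$. Suppose that $z:=Tu-y\geq0$. Since $z$ vanishes on $D_k\setminus\operatorname{supp}\beta_k$, we have $\int_{D_k}\Delta z=0$. Put $W=D_k\cap\{y<T\psi\}$. On $D_k\setminus W$ we have $z=T(u-\psi)\le0$, hence $z=0$ and $\Delta z=0$ a.e. On $W$ we have $\Delta z=h-TAu\geq h-Tf$. Moreover, $W$ contains almost all of $\frac12D_k$ by (S2), because $TA\psi>F$ there. Therefore
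\[
0\geq\int_W(h-Tf)\geq\int_{\frac12D_k}(h-Tf)-\int_{D_k}(h-Tf)^->0,
\]
a contradiction. Thus \eqref{eq:trigger} holds with $\tau=T$. For a solution $S(h,t\psi)$ with $t=\varphi_T(\rho(S(h,t\psi)))<T$, Lemma \ref{lem:amp} would give $t\geq\min\{T,(1+\eps)t\}>t$. Hence every solution has $t=T$.
\end{proof}

\section{Stability results}\label{sec:stab}

We can now characterize the stable sequences. The conditions for $\m$ and $\M$ restrict the perturbation from opposite sides.

\begin{thm}\label{thm:char}
Let $f_n,f\in\F_0$ with $f\neq0$.
\begin{itemize}
\item[(i)] $\m(f_n)\to\m(f)$ in $H$ for every admissible $\Phi$ if and only if $f_n\to f$ in $L^1(\Omega)$ and, for each $t>1$, $f_n\le tf$ for all large $n$.
\item[(ii)] $\M(f_n)\to\M(f)$ in $H$ for every admissible $\Phi$ if and only if $f_n\to f$ in $L^1(\Omega)$ and, for each $t>1$, $f\le tf_n$ for all large $n$.
\end{itemize}
When these conditions hold, the respective convergence is strong in $V$.
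\end{thm}
\begin{proof}
Step 1: \emph{Sufficiency.} By Lemma \ref{lem:known}(ii), the extremal solutions are relatively compact in $V$, and their cluster points lie in $\Q(f)$. By Lemma \ref{lem:known}(i), the cluster points are at most $\m(f)$ in case (i), and at least $\M(f)$ in case (ii). This identifies them.

Step 2: \emph{Necessity of weak convergence.} The constant map $\Phi\equiv A^{-1}F$ gives $\Q(h)=\{A^{-1}h\}$ for $h\in\F_0$. So in either case $f_n\ws f$. Each of the one-sided bounds implies that $(f_n-f)^+$ or $(f_n-f)^-$ tends to zero uniformly. Together with $\int_\Omega(f_n-f)\to0$, this gives convergence in $L^1(\Omega)$. It remains to prove the one-sided bounds.

Step 3: \emph{The bound in (ii).} Let $u=A^{-1}f$ and consider the linear map $\Phi(y)=u\int_\Omega y/\int_\Omega u$. Since $y$ and $\Phi(y)$ have the same integral, $y\le\Phi(y)$ forces $y$ to be a multiple of $u$. By (S1),
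\[
\Q(h)=\{tu:t\geq0,\ tf\le h\}.
\]
Hence $\M(f)=u$ and $\M(f_n)=t_nu$ with $t_nf\le f_n$. Convergence means $t_n\to1$.

Step 4: \emph{The bound in (i).} Suppose that it fails. Along a subsequence, $\{f_n>t_0f\}$ has positive measure for some fixed $t_0>1$. Choose distinct points $x_n\in\Omega$ such that $x_n$ is a Lebesgue point of $f_n-t_0f$ with positive value. We may assume that $x_n\to x_*\in\Ob$ and $x_n\neq x_*$.

We first build an obstacle that stays in contact near $x_*$. Take a closed ball $E\subset\Omega\setminus\{x_*\}$ with $\int_Ef>0$. Put $d=\frac12\operatorname{dist}(x_*,E)$ and $O=\Omega\cap B_d(x_*)$. By Hopf's lemma,
\[
\psi_0:=A^{-1}(f\chi_E-c)
\]
is positive in $\Omega$ for a small constant $c>0$. Also $S(f,\psi_0)=\psi_0$. Since $A^{-1}f_n\to A^{-1}f$ uniformly, we can fix $T\in(1,t_0]$ so close to $1$ that, by (S3),
\[
0\le z_n:=T\psi_0-S(f_n,T\psi_0)\le2\|A^{-1}(Tf-f_n)\|_\infty<\frac{cd^2}{2N}
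\]
for large $n$. Extend $z_n$ by zero to $\mathbb R^N$. On $\{z_n>0\}\setminus E$ we have $\Delta z_n=Tc+f_n\geq c$. For $x\in O$, the ball $B_d(x)$ does not meet $E$, so Lemma \ref{lem:nondeg} gives $z_n(x)=0$. After discarding finitely many indices, $x_n\in O$ and $S(f_n,T\psi_0)=T\psi_0$ on $O$ for all $n$.

Choose pairwise disjoint balls $D_0,D_1,\dots$ with closures in $O$, where $D_n$ is centered at $x_n$ for $n\geq1$. Since $f_n-Tf\geq f_n-t_0f$, the Lebesgue point property gives \eqref{eq:mass} for $h=f_n$ and $k=n$, provided $D_n$ is small enough. For the map of Lemma \ref{lem:bump}, we then have $\m(f_n)=T\psi_0$ and $\m(f)=\psi_0$ on $D_0$. Thus $\m(f_n)\not\to\m(f)$.
\end{proof}

In particular, both the uniform convergence and the lower bound $\nu$ in \cite{AHR} are needed.

\begin{cor}\label{cor}
Let $f_n,f\in\F_\nu$. Then $(\m(f_n),\M(f_n))\to(\m(f),\M(f))$ in $H\times H$ for every admissible $\Phi$ if and only if $\|f_n-f\|_\infty\to0$.

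If instead $0\neq f\in\F_0$ and $\operatorname{ess\,inf}f=0$, then there is an admissible $\Phi$ for which $\m:\F_0\to H$ is discontinuous at $f$ with respect to $\|\cdot\|_\infty$.
\end{cor}
\begin{proof}
In $\F_\nu$, the two one-sided bounds together are equivalent to uniform convergence. For the second claim, apply Theorem \ref{thm:char}(i) to $f_n=\max\{f,1/n\}$.
\end{proof}

\section{One-sided perturbations for smooth obstacles}\label{sec:smooth}

The bumps in Lemma \ref{lem:bump} make $f+\Delta\psi$ oscillate by a fixed amount on arbitrarily small balls. We now study what happens when this function is continuous. Throughout the section,
\[
0<\alpha\le2,\qquad1\le p<\infty,\qquad p>\frac N2,\qquad\theta:=\frac{\alpha p}{\alpha p+N}.
\]

\subsection{Comparison for the obstacle problem}

Lowering the force by $\delta$ lowers the solution by a definite amount, all the way up to the free boundary.

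\begin{lem}[\textsc{Separation}]\label{lem:sep}
Let $\psi$ be regular, $f\in L^\infty(\Omega)$ and $g:=f+\Delta\psi\in C(\Ob)$. Let $K\subset\Omega$ be compact and $0<\delta\le1$. There is $\sigma>0$ such that
\[
S(f-\delta,\psi)\le S(f,\psi)-\sigma\quad\text{on }K\cap\{S(f,\psi)<\psi\}.
\]
If $\|f\|_\infty+\|\psi\|_{C^1}+\|g\|_{\Ca}\le\Lambda$, one can take $\sigma=c\,\delta^{1+2/\alpha}$ with $c=c(\Omega,K,\alpha,\Lambda)>0$.
\end{lem}
\begin{proof}
Put $w_t=\psi-S(f-t,\psi)$ for $t\geq0$. These functions are non-negative and increase with $t$. By (S2),
\[
\Delta w_t=(g-t)\chi_{\{w_t>0\}}\le g-t.
\]
Let $R_0=\frac14\operatorname{dist}(K,\partial\Omega)$, and fix $x_0\in K$ with $w_0(x_0)>0$. We have to bound $(w_\delta-w_0)(x_0)$ from below. In the quantitative case we may assume $\Lambda\geq1$, and all constants depend only on $\Omega,K,\alpha,\Lambda$. In that case (S2) gives $\|\nabla w_0\|_\infty\le C$.

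Step 1: \emph{Comparison with translates.} Let $B_{2R}(x)\Subset\Omega$, $0<s\le R$ and $t>0$. Suppose that, in $B_{2R}(x)$,
\begin{equation}\label{eq:slide}
|g(x')-g(x'')|\le\frac t2\ \text{ for }|x'-x''|\le s,\qquad s|\nabla w_0|\le\frac{tR^2}{4N}.
\end{equation}
Then
\begin{equation}\label{eq:sup}
w_t(x)\geq\max_{|\xi|\le s}w_0(x+\xi).
\end{equation}
Indeed, on $\overline{B_R(x)}$ the function $z=w_0(\cdot+\xi)-w_t$ is at most $w_0(\cdot+\xi)-w_0\le tR^2/(4N)$. Where $z>0$ we have $\Delta z\geq g(\cdot+\xi)-g+t\geq t/2$. Lemma \ref{lem:nondeg} therefore excludes $z(x)>0$.

Step 2: \emph{A ball without contact.} If $w_{\delta/2}>0$ on $B_r(x_0)\subset\Omega$, then $w_\delta-w_{\delta/2}$ is non-negative and has Laplacian $-\delta/2$ on this ball. Hence
\begin{equation}\label{eq:gain}
(w_\delta-w_0)(x_0)\geq\frac{\delta r^2}{4N}.
\end{equation}

Step 3: \emph{Continuous $g$, and $\alpha\le1$.} Choose $s\le R_0$, independent of $x_0$, such that \eqref{eq:slide} holds with $R=R_0$ and $t=\delta/2$ for all $x\in B_s(x_0)$. Then \eqref{eq:sup} gives $w_{\delta/2}\geq w_0(x_0)>0$ on $B_s(x_0)$, and \eqref{eq:gain} applies with $r=s$. This proves the first claim. If $\alpha\le1$, we can take $s=c\delta^{1/\alpha}$, which proves the second claim for such $\alpha$.

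Step 4: \emph{A gradient bound at contact points for $\alpha>1$.} Let $x_1\in B_{R_0}(x_0)$ satisfy $w_0(x_1)=0$ and $\gamma:=g(x_1)>0$. Put $R_1=R_0(\gamma/\Lambda)^{1/\alpha}\le R_0$. We claim that
\begin{equation}\label{eq:glaeser}
|\nabla g|\le C_1\gamma^{1-1/\alpha}\quad\text{on }B_{R_1}(x_1).
\end{equation}
For $g\geq0$ this is an inequality of Glaeser type \cite{Gl}. Here the obstacle problem replaces the sign condition.

Translate so that $x_1=0$, and let $b=\nabla g(0)$. Let $P$ solve $-\Delta P=g$ in $B_{R_1}(0)$ with zero boundary values. Taylor's formula and the maximum principle give
\[
P(x)=(R_1^2-|x|^2)\Bigl(\frac\gamma{2N}+\frac{b\cdot x}{2N+4}\Bigr)+O(R_1^{2+\alpha}).
\]
The function $w_0+P$ is superharmonic and non-negative on the boundary of the ball, so it is non-negative. Since $w_0\geq0$, it is at least $P^+$. Its value $P(0)$ at the center is therefore at least the mean of $P^+$ over the ball. This yields
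\[
|b|R_1^3\le C(\gamma R_1^2+R_1^{2+\alpha}).
\]
Thus $|b|\le C\gamma^{1-1/\alpha}$, and the H\"older continuity of $\nabla g$ gives \eqref{eq:glaeser}.

Step 5: \emph{Conclusion for $\alpha>1$.} Fix $\kappa>0$ with $12\kappa\le R_0\Lambda^{-1/\alpha}$ and $12\kappa C_1\le\frac12$. Let $r=\kappa(\delta/2)^{1/\alpha}$. If $w_{\delta/2}>0$ on $B_r(x_0)$, then \eqref{eq:gain} finishes the proof.

Otherwise $w_{\delta/2}(x_1)=0$, and hence $w_0(x_1)=0$, for some $x_1\in B_r(x_0)$. We have $\gamma=g(x_1)\geq\delta/2$, since $w_{\delta/2}$ cannot be strictly superharmonic near a minimum point. Put $R=\kappa\gamma^{1/\alpha}\geq r$. By \eqref{eq:glaeser},
\[
\frac\gamma2\le g\le\frac{3\gamma}2,\qquad|\nabla g|\le\frac\gamma R\qquad\text{on }B_{12R}(x_1).
\]
On this ball $w_0\geq0$ and $|\Delta w_0|\le2\gamma$, while $w_0(x_1)=0$. Harnack's inequality gives $w_0\le C\gamma R^2$ on $B_{6R}(x_1)$. The interior gradient estimate then gives $|\nabla w_0|\le C_2\gamma R$ on $B_{3R}(x_1)\supset B_{2R}(x_0)$. Consequently \eqref{eq:slide} holds at $x=x_0$ with $t=\delta$ and
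\[
s=\min\Bigl\{\frac12,\frac1{4NC_2}\Bigr\}\frac{\delta R}\gamma\le R.
\]
By \eqref{eq:sup}, and Lemma \ref{lem:nondeg} applied to $w_0$ on $B_s(x_0)$,
\[
(w_\delta-w_0)(x_0)\geq\frac{\gamma s^2}{4N}=c\,\delta^2\gamma^{2/\alpha-1}\geq c'\delta^{1+2/\alpha}.
\]
The last inequality uses $\alpha\le2$ and $\gamma\geq\delta/2$.
\end{proof}

Separation gives a comparison principle for forces that need not be ordered pointwise.

\begin{prop}\label{prop:comp}
Let $\psi\geq a>0$ be regular, $f\in\F_0$, and $g=f+\Delta\psi\in C(\Ob)$.
\begin{itemize}
\item[(i)] If $f_n\ws f$ in $\F_0$ and $\eps>0$, then $S(f_n,\psi)\le S(f+\eps,\psi)$ for all large $n$.
\item[(ii)] If $\|\psi\|_{C^1}+\|g\|_{\Ca}\le\Lambda$, there is $C=C(\Omega,F,a,\alpha,p,\Lambda)$ such that
\[
S(h,\psi)\le S\bigl(f+C\|(h-f)^+\|_p^\theta,\psi\bigr)\qquad\forall h\in\F_0.
\]
\end{itemize}
\end{prop}
\begin{proof}
Choose a collar $\Sigma=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)<d_0\}$ so thin that it has smooth boundary and $A^{-1}(F+2)<a$ on $\overline\Sigma$. Let $K=\Omega\setminus\Sigma$, and let $G$ be the Dirichlet Green operator of $\Sigma$. Hopf's lemma and elliptic regularity give, for $p_1>N$,
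\begin{equation}\label{eq:hopf}
|Ge|\le C\|Ge\|_{C^1(\overline\Sigma)}\,G1\le C'\|e\|_{p_1}G1\quad\text{in }\Sigma.
\end{equation}
For $0<\delta\le1$, put $u=S(f+2\delta,\psi)$, and let $\sigma$ be given by Lemma \ref{lem:sep} for the force $f+2\delta$. Suppose that $e\in L^\infty(\Omega)$ and $q\in C^1(\Ob)$ satisfy
\begin{equation}\label{eq:three}
e\le\delta+Aq,\qquad2\|q\|_\infty\le\sigma,\qquad Ge\le2\delta\,G1.
\end{equation}
We claim that $y:=S(f+e,\psi)\le u$. On $K\cap\{u<\psi\}$, (S3) and Lemma \ref{lem:sep} give $y\le S(f+\delta,\psi)+\sigma\le u$. On the rest of $K$ we have $y\le\psi=u$. In $\Sigma$ we have $u<\psi$, so $A(u-y)\geq2\delta-e$. Since $u-y\geq0$ on $\partial\Sigma$, it follows that $u-y\geq G(2\delta-e)\geq0$ in $\Sigma$.

For (i), take $\delta=\min\{1,\eps/2\}$, $e=f_n-f$ and $q=A^{-1}e$. By compactness, $q$ and $Ge$ tend to zero in $C^1$. Hence \eqref{eq:three} holds for large $n$.

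For (ii), let $e=(h-f)^+$, extended by zero, and let $\delta=L\|e\|_p^\theta$ with $L$ to be fixed. If $\delta=0$ or $\delta>1$, then $h\le f+F\delta$ and we are done. Otherwise put $r=\delta^{1/\alpha}$, so that $\sigma=c\delta r^2$. Let $q=(-\Delta+r^{-2})^{-1}e$ on $\mathbb R^N$, which is of class $C^1$ because $e$ is bounded. Since $p>N/2$, the kernel of $(-\Delta+1)^{-1}$ lies in $L^{p'}(\mathbb R^N)$, where $p'$ is the conjugate exponent. By scaling,
\[
\|q\|_\infty\le Cr^{2-N/p}\|e\|_p=CL^{-1/\theta}\delta r^2.
\]
As $e=Aq+r^{-2}q$, the first two conditions in \eqref{eq:three} hold for large $L$. For the third, note that $p_1:=p/\theta=p+N/\alpha>N$ and
\[
\|e\|_{p_1}\le F^{1-\theta}\|e\|_p^\theta=F^{1-\theta}\delta/L,
\]
and use \eqref{eq:hopf}. Hence $S(h,\psi)\le S(f+e,\psi)\le S(f+2\delta,\psi)$.
\end{proof}

\subsection{Perturbations from above}

The comparison principle passes directly to the QVI. Smoothness is required only of the obstacles generated by solutions.

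\begin{thm}\label{thm:smooth}
Let $f\in\F_\nu$, and let $\Phi$ be admissible with $\Phi(0)\geq a>0$. Suppose that
\[
\Psi:=\{\Phi(y):y\in\Q(h),\ 0\le h\le F+1\}
\]
consists of regular obstacles.
\begin{itemize}
\item[(i)] If $f+\Delta\psi\in C(\Ob)$ for all $\psi\in\Psi$, then $f_n\ws f$ in $\F_0$ implies $\m(f_n)\to\m(f)$ in $V$.
\item[(ii)] If $\sup_{\psi\in\Psi}\bigl(\|\psi\|_{C^1}+\|f+\Delta\psi\|_{\Ca}\bigr)<\infty$, there is $C$ such that, for all $h\in\F_0$,
\begin{align*}
\m(h)&\le\bigl(1+C\|(h-f)^+\|_p^\theta\bigr)\m(f),\\
\M(h)&\le\bigl(1+C\|(h-f)^+\|_p^\theta\bigr)\M(f).
\end{align*}
\end{itemize}
\end{thm}
\begin{proof}
For (i), let $0<\eps\le1$ and apply Proposition \ref{prop:comp}(i) to $\psi=\Phi(\m(f+\eps))$. It shows that $\m(f+\eps)$ is a supersolution for $f_n$ when $n$ is large. Thus
\[
\m(f_n)\le\m(f+\eps)\le(1+\eps/\nu)\m(f).
\]
Since $\eps$ is arbitrary, Lemma \ref{lem:known}(ii) gives the claim.

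For (ii), let $\eps=C\|(h-f)^+\|_p^\theta$ with the constant of Proposition \ref{prop:comp}(ii), which is uniform over $\Psi$. If $\eps\le1$, then $\m(f+\eps)$ is a supersolution for $h$, and $\M(h)$ is a subsolution for $f+\eps$. Now apply Lemma \ref{lem:known}(i) to $f+\eps\le(1+\eps/\nu)f$. If $\eps>1$, apply it to $h\le(F/\nu)f$.
\end{proof}

No modulus of continuity smaller than the power $\theta$ is possible in (ii), even if the unperturbed QVI has a unique solution.

\begin{thm}\label{thm:sharp}
Let $\omega:(0,\infty)\to(0,\infty)$ satisfy $\omega(s)/s^\theta\to0$ as $s\to0$. There is a map $\Phi$ that satisfies the hypotheses of Theorem \ref{thm:smooth}(ii) with $f\equiv\nu$ and for which $\Q(\nu)=\{u\}$ is a singleton, and there are $h_k\in\F_\nu$ with $0<\|h_k-\nu\|_\infty\to0$, such that
\[
\frac{\|(\m(h_k)-u)^+\|_1}{\omega(\|h_k-\nu\|_p)}\to\infty.
\]
The same then holds for $\M$. If $\alpha=2$, all obstacles $\Phi(y)$ can be taken in $C^\infty(\Ob)$.
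\end{thm}
\begin{proof}
Step 1: \emph{The obstacle.} Take balls $D_k$, $k\geq0$, with centers $x_k$, such that the balls $2D_k$ are pairwise disjoint and lie in a compact set $K\subset\Omega$. Let $0\le\eta_k\in C_c^\infty(2D_k)$ equal $1$ on $\frac32D_k$. Define
\[
\mu:=a_0\eta_0+\sum_{k\geq1}a_k\eta_k|\cdot-x_k|^\alpha,\qquad u_0:=A^{-1}(\nu-\mu).
\]
The $a_k>0$ are chosen so small that $\mu\le\nu/2$ and the series converges in $\Ca$, and also in $C^\infty$ if $\alpha=2$. Then $u_0>0$ in $\Omega$. For $k\geq1$, fix $0\le\zeta_k\in C^\infty(\Ob)$ that vanishes on $D_0\cup D_k$ and equals $A^{-1}1$ outside $\frac32D_0\cup\frac32D_k$.

For a ball $E_k=B_{r_k}(x_k)\subset D_k$, put
\[
\delta_k:=a_kr_k^\alpha,\qquad\tau_k:=\frac\nu{\nu-\delta_k},\qquad h_k:=\nu+2\tau_k\delta_k\chi_{E_k}.
\]
Since $(\alpha+N/p)\theta=\alpha$, the ratio $\|h_k-\nu\|_p^\theta/\delta_k$ stays bounded as $r_k\to0$ for fixed $k$. We can therefore choose the $r_k$ so small that $\delta_k\to0$, $1<\tau_k\le4/3$, $h_k\le F$, and
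\begin{gather}
\omega(\|h_k-\nu\|_p)\le\delta_k/k,\label{eq:omega}\\
\delta_k(1+\|\Delta\zeta_k\|_\infty)\le\mu\quad\text{on }\tfrac32D_0\cup(\tfrac32D_k\setminus D_k).\label{eq:zeta}
\end{gather}
Next choose $0\le\beta_k\in C_c^\infty(E_k)$ with $\Delta\beta_k(x_k)<0$, $|\Delta\beta_k|\le\delta_k$ and $\|\beta_k\|_{C^k}\le2^{-k}$. Let $0\le\beta_0\in C^\infty(\Ob)$ vanish on $K$ and be positive on $\partial\Omega$. Set
\[
\psi:=u_0+\sum_{k\geq0}\beta_k,\qquad u:=S(\nu,\psi).
\]
The obstacle $\psi$ is regular and positive on $\Ob$, and it is smooth if $\alpha=2$. The function $\nu+\Delta\psi=\mu+\sum_k\Delta\beta_k$ belongs to $\Ca$ and is negative near each $x_k$, $k\geq1$. By (S2), $u<\psi$ a.e.\ near these points. By (S1), $u\geq u_0$, so $u=\psi=u_0$ on $D_0$.

Step 2: \emph{The pair $(h_k,\tau_k)$ satisfies \eqref{eq:trigger}.} Let $v_k=u_0+\beta_k-\delta_k\zeta_k\in V$. Then $v_k\le\psi$, with equality on $D_0\cup D_k$. Moreover,
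\[
Av_k=\nu-\mu-\Delta\beta_k+\delta_k\Delta\zeta_k\le\nu-\delta_k+2\delta_k\chi_{E_k}=h_k/\tau_k.
\]
On $E_k$ this follows from $|\Delta\beta_k|\le\delta_k$, and on $D_k\setminus E_k$ from $\mu\geq\delta_k$. On the set in \eqref{eq:zeta} it follows from that inequality, and elsewhere from $\Delta\zeta_k=-1$. By (S1), $S(h_k,\tau_k\psi)=\tau_k\psi$ on $D_0\cup D_k$. This exceeds $\tau_ku$ a.e.\ near $x_k$.

Step 3: \emph{The profile.} Let $\rho$ be given by \eqref{eq:rho}. Let $\eps_k$ be given by Lemma \ref{lem:amp}, decreased so that $\eps_k\le1/(2k)$. Then $s_k:=(1+\eps_k)\tau_k\le2$ and $s_k\to1$. For $j\geq2$, choose $b_j\in(0,2^{-j}]$ with $b_j\le2^{-j}\eps_k$ for each of the finitely many $k$ with $s_k>1+1/j$. Put $b_1=1-\sum_{j\geq2}b_j$ and
\[
\varphi:=\sum_{j\geq1}b_j\varphi_{1+1/j}.
\]
This is a profile with values in $[1,2]$. It satisfies $\varphi(1)=1$ and $\varphi(s)<s$ for $s>1$, while
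\begin{equation}\label{eq:flat}
\varphi(s)\geq(1-\eps_k/2)s>\frac s{1+\eps_k}\qquad\text{for }1\le s\le s_k.
\end{equation}
Define $\Phi$ by \eqref{eq:Phi}. Its values are multiples $t\psi$ with $1\le t\le2$, so the hypotheses of Theorem \ref{thm:smooth}(ii) hold.

For $y\in\Q(\nu)$ and $t=\varphi(\rho(y))$, Lemma \ref{lem:amp} gives $t\le\varphi(t)$. Hence $t=1$, and $\Q(\nu)=\{u\}$. For $y=\m(h_k)$, the inequality $t=\varphi(\rho(y))<\tau_k$ would give $t\geq\varphi((1+\eps_k)t)>t$ by Lemma \ref{lem:amp} and \eqref{eq:flat}. So $t\geq\tau_k$, and $\m(h_k)\geq\tau_ku$ on $D_0$. Therefore
\[
\|(\m(h_k)-u)^+\|_1\geq\frac{\delta_k}\nu\int_{D_0}u_0,
\]
and \eqref{eq:omega} completes the proof.
\end{proof}

\subsection{Perturbations from below}

Smoothness gives no estimate in the opposite direction.

\begin{ex}\label{ex:below}
Let $T=F/\nu$, and fix a ball $D_0\Subset\Omega$. Choose $\psi\in C^\infty(\Ob)$, positive on $\Ob$, with $\psi\geq A^{-1}\nu$ and equality on $D_0$. Consider $\Phi(y)=\varphi(\ell(y))\psi$, with $\ell$ as in \eqref{eq:rho} and a profile $\varphi\le T$. The hypotheses of Theorem \ref{thm:smooth} hold at $f\equiv F$ for every $\alpha$. Let $h_k=F-(F-\nu)\chi_{E_k}$, where the balls $E_k\subset D_0$ have radii tending to zero. Then $h_k\to F$ in $L^p(\Omega)$ for every $p<\infty$.

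Since $tA^{-1}\nu\le S(F,t\psi)$ for $1\le t\le T$, we have $\ell(S(F,t\psi))=t$ for these $t$. On the other hand, $\ell(S(h_k,t\psi))<t$ for every $t>1$. This follows from (S2), because $tA\psi>h_k$ on $E_k$.

(a) \emph{The maximal solution can jump.} For $\varphi=\varphi_T$ we obtain $\M(F)=T\psi$ on $D_0$, whereas $\M(h_k)\le\psi$ for all $k$.

(b) \emph{The minimal solution can converge arbitrarily slowly.} Let $1=t_0<t_1<\cdots$ be any sequence with limit $T$. For $k\geq1$ put
\[
s_k:=\max\{t_{k-1},\ell(S(h_k,t_k\psi))\}<t_k.
\]
Choose $b_j>0$ with $\sum_{j\geq0}b_j=1$ and $T\sum_{j\geq k}b_j\le t_k-s_k$ for all $k\geq1$. Take the profile
\[
\varphi(s):=\sum_{j\geq0}b_j\min\{T,\max\{t_j,s\}\}.
\]
Since $\varphi(s)>s$ for $s<T$, we have $\m(F)=T\psi$ on $D_0$. Since $\varphi(s_k)\le s_k+T\sum_{j\geq k}b_j\le t_k$, the function $S(h_k,t_k\psi)$ is a supersolution for $h_k$. Thus $\m(F)-\m(h_k)\geq(T-t_k)\psi$ on $D_0$.
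\end{ex}

\section{Existence and non-existence for problem \eqref{P}}\label{sec:control}

We return to optimal control. In the following theorem, the implication (a)$\Rightarrow$(b) is due to \cite{AHR}. The converse is new.

\begin{thm}\label{thm:compact}
For $U$ and $U_{\rm ad}$ as in section \ref{sec:setting}, the following are equivalent.
\begin{itemize}
\item[(a)] Every $U$-bounded subset of $U_{\rm ad}$ is relatively compact in $L^\infty(\Omega)$.
\item[(b)] Problem \eqref{P} has a solution for every admissible $\Phi$ and all weakly lower semicontinuous $J_1:V\times V\to[0,\infty)$ and $J_2:U\to[0,\infty)$ with $J_2$ coercive.
\end{itemize}
\end{thm}
\begin{proof}
Under (a), a minimizing sequence has a subsequence that converges weakly in $U$ and uniformly. By Theorem \ref{thm:char} the states converge in $V$, so the limit is a minimizer.

If (a) fails, there is a sequence $f_n\in U_{\rm ad}$ with $\|f_n\|_U\le R$ that has no uniformly convergent subsequence. We may assume that $f_n\rightharpoonup f\in U_{\rm ad}$ in $U$. Then $f_n\ws f$, and $f_n\to f$ in $V'$. By Corollary \ref{cor} and Lemma \ref{lem:known}(ii), there is an admissible $\Phi$ such that, along a subsequence,
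\[
(\m(f_n),\M(f_n))\to(y_1,y_2)\neq(\m(f),\M(f)).
\]
Take
\[
J_1(v_1,v_2)=\|v_1-y_1\|_2^2+\|v_2-y_2\|_2^2,\qquad J_2(h)=\|h-f\|_{V'}^2+(\|h\|_U-R)^+.
\]
Both are convex and continuous, and $J_2$ is coercive. The objective tends to zero along $f_n$. It could vanish only at $f$, where it is positive.
\end{proof}

The objective in this proof was adapted to the sequence. Non-existence also occurs for the model problem, with an obstacle that is flat apart from small bumps.

\begin{thm}\label{thm:Hs}
If $s>N/2$, problem \eqref{Ps} has a solution for every admissible $\Phi$, every $y_d\in H$ and every $\lambda>0$.

Conversely, there are $y_d\in V$ and an admissible $\Phi$, whose values are multiples of one positive function in $C^{1,1}(\Ob)$, such that \eqref{Ps} has no solution for any $s\in[0,N/2]$ and any $\lambda>0$.
\end{thm}
\begin{proof}
For $s>N/2$ the embedding $H^s(\Omega)\hookrightarrow L^\infty(\Omega)$ is compact, and Theorem \ref{thm:compact} applies.

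For the converse, fix $T\in(1,F/\nu)$ and a ball $O\Subset\Omega$. Let $\zeta\in C_c^\infty(\Omega)$ satisfy $0\le\zeta\le1$ and $\zeta=1$ on $O$. Take a constant $a>0$ with $Ta\|\Delta\zeta\|_\infty\le\nu$. Applying (S1) to $ta\zeta$ gives
\[
S(h,ta)=ta\ \text{ on }O\qquad\text{for all }h\in\F_\nu,\ 1\le t\le T.
\]
Let $\Phi$ and $\psi$ be given by Lemma \ref{lem:bump} for $\psi_0\equiv a$, $f\equiv\nu$, and balls $D_k$ that converge to a point $x_*\in O$. Put $y_d=S(\nu,T\psi)$. On $D_0$ we have $\m(\nu)=a$ and $y_d=Ta$.

Let $\eta\in C_c^\infty(\mathbb R^N)$ satisfy $0\le\eta\le1$ and $\eta=1$ near $0$. The functions $\eta(j(\cdot-x_*))$, $j\geq1$, are bounded in $H^{N/2}(\mathbb R^N)$ by scaling, and they tend to zero in $L^2$. By Mazur's lemma, suitable finite convex combinations $e_n$ of them tend to zero in $H^{N/2}(\mathbb R^N)$. The controls $h_n=\nu+(F-\nu)e_n$ are feasible and converge to $\nu$ in $H^s(\Omega)$ for all $s\le N/2$.

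Each $h_n$ equals $F>T\nu$ near $x_*$, and hence on some $D_k$ with $k\geq1$. So \eqref{eq:mass} holds, and Lemma \ref{lem:bump} yields
\[
\m(h_n)=\M(h_n)=S(h_n,T\psi)\to y_d\quad\text{in }V.
\]
The objective therefore tends to $\frac\lambda2\nu^2|\Omega|$ along $h_n$. Every feasible $f\neq\nu$ has $\|f\|_{H^s}^2>\nu^2|\Omega|$, while for $f=\nu$ the tracking term is positive. Thus $\frac\lambda2\nu^2|\Omega|$ is the infimum, and it is not attained.
\end{proof}

In this example $\m(h_n)\not\to\m(\nu)$, although the limiting force is constant. Hence Theorem \ref{thm:smooth}(i), which covers positive $C^2$ obstacles, does not extend to $C^{1,1}$ obstacles.

\section{Conclusion}

For the class of obstacle maps of \cite{AHR}, uniform convergence of the forcing terms, their positive lower bound, and compactness of bounded sets of controls in $L^\infty$ are all necessary, already for the Laplacian. For smooth positive obstacles and a smooth positive reference force, an $L^p$ estimate holds when $p>N/2$. It holds only from above, and its best exponent is $2p/(2p+N)$. The necessity statements concern the class as a whole, and a particular obstacle map may behave better. For instance, by Lemma \ref{lem:known}(ii), weak convergence suffices at every forcing term for which the QVI has a unique solution.

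\end{document}
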